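# A fixed-parameter algorithm that enforces all rounded capacity constraints for vehicle routing with unary demands

Claude

*Autonomous unpublished manuscript*

The rounded capacity constraints are the main cutting planes for the capacitated vehicle routing problem, and finding a violated one is NP-hard. We show that they can be enforced without being found. For $n$ clients with integer demands and $k$ vehicles of capacity $C$, we give a deterministic algorithm that either certifies that a point satisfies all these constraints or returns some valid inequality that it violates. The running time is $k^{O(k)}$ times a polynomial of fixed degree in $n$, $C$ and the input length. Within the same time bound we compute a lower bound at least as strong as the linear program with all the rounded constraints. Under the Exponential Time Hypothesis, the value of that program cannot be computed in time $f(k)\ell^{o(k)}$ on inputs of length $\ell$, even with unit demands. Our main tool is a formulation, of size polynomial in $n$ and $C$ for any $k$, that implies the constraints of all sets differing from a given set by at most a third of a vehicle load.

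*Key words:* Vehicle routing, capacity constraint, separation, extended formulation, parameterized complexity.

## 1. Introduction

Cutting plane methods for vehicle routing rely mainly on the constraints stating that enough vehicles must enter each set of clients. Cornuéjols and Harche [6] studied when these constraints define facets. In their solution of a 50-client instance, 177 of the 218 cuts were of this kind. They asked whether a violated capacity constraint can be identified in polynomial time when the demands are equal, and they named automatic identification as the next task.

Diarrassouba [7] later proved that identifying rounded capacity constraints is strongly NP-hard, and practical codes use heuristics [13, 14]. The flow and column generation relaxations that can be solved in polynomial or pseudo-polynomial time imply the constraints without rounding (see [12]). To our knowledge, the best worst-case method for the rounded constraints with $k$ vehicles is enumeration. Once every cut has value at least 2, the cuts of value below $2k$ can be listed in time $n^{O(k)}$ [15].

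A cutting plane algorithm does not need the violated constraint itself, since any violated valid inequality lets it continue. This freedom has been used for clique inequalities [9] and for comb inequalities in planar graphs [11]. We use it to remove $k$ from the exponent.

We first fix notation. Let $G$ be a connected simple graph with edge set $E$. Its nodes are a depot $v_0$ and a set $V$ of $n$ clients. Client $v$ has an integer demand $d_v$ with $1\le d_v\le C$, and we put $\mu_v=d_v/C$. We assume that $k\le n$ and $\mu(V)\le k$, as otherwise there is no solution. For $S\subseteq V$ and $x\in\mathbb R^E$, write
$$x[S]=\tfrac12\,x(\delta(S)).$$
The *rounded capacity constraints* are
$$x[S]\ge\lceil\mu(S)\rceil\qquad\text{for }S\subseteq V.\tag{1}$$
A set $S$ for which (1) fails is *violated*.

A *route* is a closed walk through $v_0$ together with a nonempty set $R$ of clients on the walk, with $\mu(R)\le1$. We say that the route *serves* $R$, and we denote its vector of edge multiplicities by $\chi^R$. Thus $\chi^R[S]\ge1$ whenever $R\cap S\ne\emptyset$. A *$k$-tour* consists of $k$ routes whose client sets partition $V$, and it is identified with the sum of their vectors. These are the solutions of the graphical problem in [6]. An inequality is *valid* if all $k$-tours satisfy it.

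In the capacitated vehicle routing problem (CVRP), $G$ is complete and we minimize $cx$ over the $k$-tours that satisfy
$$x[V]=k,\quad x[\{v\}]=1\ \ (v\in V),\quad 0\le x_e\le 1\ \ (e\notin\delta(v_0)),\quad 0\le x_e\le2\ \ (e\in\delta(v_0)).\tag{2}$$
Let $z_{\rm opt}$ be the optimum, and let $z_{\rm cap}$ be the minimum of $cx$ subject to (1) and (2). Below, $\ell$ is the binary length of the input, and all implied constants are absolute.

**Theorem 1.1.** *There is a deterministic algorithm that, given a rational $x\in\mathbb R^E$, either asserts correctly that $x$ satisfies (1) or returns a valid inequality violated by $x$. It runs in time $k^{O(k)}(nC+\ell)^{O(1)}$. The inequality has encoding length $(nC)^{O(1)}$.*

**Theorem 1.2.** *Given a CVRP instance with integer costs, one can, in time $k^{O(k)}(nC+\ell)^{O(1)}$, either prove it infeasible or compute an integer $z$ with $z_{\rm cap}\le z\le z_{\rm opt}$.*

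**Theorem 1.3.** *Consider CVRP with unit demands and $C\le n$, and let $f$ be any computable function. Unless $\mathrm{FPT}=\mathrm{W}[1]$, one can neither decide whether a solution of (2) satisfies (1) nor compute $z_{\rm cap}$ in time $f(k)\ell^{O(1)}$. Under the Exponential Time Hypothesis, neither can be done in time $f(k)\ell^{o(k)}$.*

Under either hypothesis, then, it is easier to reach the capacity bound than to compute it. For unit demands, Theorem 1.2 gives polynomial time when $k=O(\log n/\log\log n)$.

We do not obtain polynomial time for unrestricted $k$ on general graphs. The dependence on $C$ is pseudo-polynomial, and the degree of the polynomial is very large, so the algorithm is not meant for implementation.

Several ingredients come from earlier work. Monotone formulas were turned into extended formulations by Bazzi, Fiorini, Huang and Svensson [3] and by Fiorini, Huynh and Weltge [8]. Lemma 2.1 is their construction, stated for cones. We also use eigenspace enumeration as in [2], conditioning in the manner of [18], and a perceptron-type update as in multicalibration [10]. The use of the ellipsoid method with a partial separation routine follows [4].

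Section 2 collects the basic constructions. Section 3 enforces the constraints of all sets close to a given one. Section 4 shows how to get close to a violated set, and Section 5 assembles the algorithm. Section 6 concerns exact identification. It proves Theorem 1.3 and gives a pseudo-polynomial algorithm for planar graphs and arbitrary $k$.

## 2. Basic properties

A polyhedron is *explicit* if it is the projection of a rational linear system that can be written down in time $(nC)^{O(1)}$. A solution of the system is a *lifting* of the point to which it projects. Intersections and Minkowski sums of explicit cones are obtained by combining their systems.

Given an explicit polyhedron $Q$ and a point $x$, linear programming finds either a lifting of $x$ or an inequality that holds on $Q$ and fails at $x$. If we take a basic vector of Farkas multipliers, the inequality has encoding length $(nC)^{O(1)}$, whatever $x$ is. We call this *testing $x$ against $Q$*.

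For $a\in\mathbb R^V_+$ and $x\ge0$, the conditions $x[S]\ge a(S)$ for all $S\subseteq V$ hold exactly when the depot can send $a_v$ units of flow to every $v$ simultaneously within the capacities $x/2$. These conditions therefore define an explicit cone of pairs $(a,x)$. As a special case, say that $x$ *reaches $v$ at level $\lambda$* if $x\ge0$, $\lambda\ge0$ and $x[S]\ge\lambda$ for every $S\subseteq V$ containing $v$. A route reaches each client that it serves at level 1.

**Lemma 2.1.** *Let $K_v$, $v\in V$, be explicit cones in a common space. Let $w\in\{0,\dots,C\}^V$ and let $\theta$ be an integer. There is an explicit cone $K$ with the following properties.*

(a) *If $w(A)>\theta$, then $\bigcap_{v\in A}K_v\subseteq K$.*

(b) *If $w(V\setminus S)\le\theta$, then every $g\in K$ is a sum of members of the cones $K_v$, $v\in S$. The summands and their liftings can be taken from any given lifting of $g$.*

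**Proof.** If $\theta<0$, take the whole space. If $\theta\ge w(V)$, take $\{0\}$.

Otherwise, the condition $w(A)>\theta$ is computed by a monotone formula that can be constructed in time $w(V)^{O(1)}$. To obtain it, repeat the variable of $v$ exactly $w_v$ times, apply a sorting network of logarithmic depth [1], and unfold the appropriate output into a tree.

Attach a vector to every gate of the formula. At a leaf labelled $v$, require the vector to lie in $K_v$. At an AND gate, require it to equal the vector of each child. At an OR gate, require it to equal the sum of the children's vectors. Let $K$ be the set of possible vectors at the root.

For (a), let $g$ lie in $K_v$ for all $v\in A$. By induction, $g$ is possible at every gate that is true on $A$. At an OR gate we give $g$ to one true child and 0 to the other.

For (b), evaluate the formula on $V\setminus S$. The root is false, and the false leaves are those labelled by members of $S$. By induction, the vector at any false gate is a sum of vectors at false leaves. Indeed, a false AND gate has a false child, and all children of a false OR gate are false. □

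We call $K$ the *threshold cone* of $(K_v)$ with weights $w$ and threshold $\theta$.

## 3. Capacity constraints near a given set

The next theorem holds for every fleet size.

**Theorem 3.1.** *For every $B\subseteq V$ there is an explicit polyhedron $Q_B$ that contains all $k$-tours and whose points satisfy (1) for every $S$ with $\mu(S\,\triangle\,B)\le1/3$.*

**Proof.** Let $D_v$ be the cone of pairs $(\lambda,x)$ such that $x$ reaches $v$ at level $\lambda$. We use two kinds of threshold cones of $(D_v)$.

- $K^B$ has weights $d_v$ on $B$, weights 0 elsewhere, and threshold $\lfloor C/3\rfloor$.
- $K^m$, for $m=0,\dots,k$, has weights $d$ and threshold $d(V)-mC-1$.

Let $Q^m$ be the cone of pairs $(\lambda,x'+x'')$, with $\lambda,x',x''\ge0$, for which some $\xi\in\mathbb R^V$ satisfies
$$(m\lambda,x')\in K^B,\qquad(\lambda,x'')\in K^m,\qquad0\le\xi_v\le\lambda,\qquad\sum_v\mu_v\xi_v\le m\lambda,$$
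$$x''[S]\ge3\sum_{v\in S\cap B}\mu_v(\lambda-\xi_v)\qquad\text{for }S\subseteq V.\tag{3}$$
Define $Q_B=\{x:(1,x)\in Q^0+\dots+Q^k\}$. It is explicit by Section 2.

**Claim 1.** *Every $k$-tour lies in $Q_B$.*

Call a route major if $\mu(R\cap B)>1/3$, and let $m$ be the number of major routes. Let $x'$ be their sum, let $\xi$ be the indicator of the clients they serve, and let $x''$ be the sum of the other routes. Take $\lambda=1$.

By Lemma 2.1(a), $(1,\chi^R)\in K^B$ for each major route, so $(m,x')\in K^B$. The other routes serve a demand of at least $d(V)-mC$, so $(1,x'')\in K^m$. Each of them satisfies $\chi^R[S]\ge3\mu(R\cap B\cap S)$, and summing gives (3).

**Claim 2.** *If $\mu(S\triangle B)\le1/3$, $p=\lceil\mu(S)\rceil$ and $(\lambda,x)\in Q^m$, then $x[S]\ge p\lambda$.*

Since $d(B\setminus S)\le\lfloor C/3\rfloor$, Lemma 2.1(b) gives $x'[S]\ge m\lambda$. This suffices if $m\ge p$.

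If $m=p-1$, then $d(V\setminus S)\le d(V)-mC-1$, and Lemma 2.1(b) gives $x''[S]\ge\lambda$.

If $j=p-1-m\ge1$, then (3) gives
$$x''[S]\ge3\big(\mu(S\cap B)-m\big)\lambda\ge(3j-1)\lambda\ge(j+1)\lambda=(p-m)\lambda.$$

Summing Claim 2 over $m$ completes the proof. □

## 4. Locating a violated set

Equip $\mathbb R^V$ with the inner product $\langle f,g\rangle=\sum_v\mu_vf_vg_v$ and its norm. Throughout, $s$ denotes the indicator vector of $S$.

An *estimate* is a vector in $[0,1]^V$ whose entries are multiples of $1/(7200k)$. To *round* a vector, we truncate its entries to $[0,1]$ and pass to a nearest estimate. Since $\mu(V)\le k$, rounding increases the squared distance to any $s$ by at most $1/7200$.

We first obtain a coarse estimate. This is the only step whose cost is exponential in $k$.

**Lemma 4.1.** *There is an explicit polyhedron $Q_*$ containing all $k$-tours with the following property. From a lifting of $x\in Q_*$ one can compute at most $(2k+1)^{4k}$ estimates, in polynomial time each, such that every violated set $S$ satisfies $\|s-\beta\|^2\le4$ for one of these estimates $\beta$.*

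**Proof.** For each ordered pair $(u,v)$ of nodes, possibly equal, introduce $q_{uv}\ge0$ and $z^{uv}\in\mathbb R_+^E$. Require
$$x=\sum_{u,v}z^{uv},\qquad q_{uv}=q_{vu},\qquad\sum_{v\in V\cup\{v_0\}}q_{uv}=\mu_u\ \ (u\in V),\qquad q_{uv}\le\mu_u\mu_v\ \ (u,v\in V).$$
Require also that $z^{uv}$ reach each client in $\{u,v\}$ at level $q_{uv}$. This defines $Q_*$.

For a route $R$, let $\pi^R$ be the probability vector with mass $\mu_v$ on each $v\in R$ and the remaining mass on $v_0$. A $k$-tour has the lifting $q_{uv}=\sum_R\pi^R_u\pi^R_v$ and $z^{uv}=\sum_R\pi^R_u\pi^R_v\chi^R$.

Given any lifting, define the operator $A$ on $\mathbb R^V$ by $(Af)_u=\sum_{v\in V}q_{uv}f_v/\mu_u$. It is self-adjoint. Its matrix is nonnegative with row sums at most 1, so its eigenvalues lie in $[-1,1]$. Moreover,
$$\operatorname{tr}A^2=\sum_{u,v\in V}\frac{q_{uv}^2}{\mu_u\mu_v}\le\sum_{u,v\in V}q_{uv}\le k.$$
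Hence the eigenvectors with eigenvalue above $1/2$ span a space $W$ of dimension at most $4k$.

Summing over the pairs that meet $S$ gives $x[S]\ge2\mu(S)-\langle s,As\rangle$. If $S$ is violated, it follows that
$$\langle s,(I-A)s\rangle\le x[S]-\mu(S)<1.$$
The component of $s$ orthogonal to $W$ therefore has squared norm less than 2.

Fix an orthonormal basis of $W$, and list the vectors whose coordinates have the form $j/\sqrt k$ with $j\in\{-k,\dots,k\}$. As $\|s\|\le\sqrt k$, one of them is within squared distance 1 of the projection of $s$ on $W$. It is then within squared distance 3 of $s$. Round the listed vectors. The margin between 3 and 4 absorbs this rounding and the error of a diagonalization carried out to polynomially many bits. □

This estimate is not accurate enough for Theorem 3.1. We now construct a relaxation whose liftings either prove the constraint of $S$ or reveal more about $S$.

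Fix an estimate $\beta$. Call a route *heavy* if $\langle\beta,\mathbf 1_R\rangle\ge1/20$ and *light* otherwise. Associate with each route the triple $(1,\chi^R,\mathbf 1_R)$. Consider triples $(\lambda,x,\xi)$ satisfying
$$x\ge0,\qquad0\le\xi_v\le\lambda,\qquad\langle\mathbf 1,\xi\rangle\le\lambda.$$
Let $H_0$ be the cone of those with $\langle\beta,\xi\rangle\ge\lambda/20$, and let $L_0$ be the cone of those with $\langle\beta,\xi\rangle\le\lambda/20$.

Define $H_{i+1}$ as the cone of triples $g=(\lambda,x,\xi)$ that can be written as
$$g=g^0+\sum_{v\in V}g^v\tag{4}$$
with all terms in $H_i$, where for each $v\in V$ the term $g^v=(\lambda^v,x^v,\xi^v)$ has $\lambda^v=\mu_v\xi_v$ and $x^v$ reaches $v$ at level $\lambda^v$. Define $L_{i+1}$ from $L_i$ in the same way. Equation (4) describes the choice of a random unit of the vehicle's capacity, which is either empty or used by some client $v$.

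Put $H=H_{400}$ and $L=L_{400}$. These cones are explicit, and $H\subseteq H_0$ and $L\subseteq L_0$. The triple $g$ of a heavy route lies in $H$, and that of a light route lies in $L$. To see this, take $g^v=\mu_vg$ for $v\in R$, $g^v=0$ for the other clients, and $g^0=(1-\mu(R))g$ at every step.

A lifting of a point of $H$ or $L$ ends in triples belonging to $H_0$ or $L_0$. For each such triple with $\lambda>0$, call $\zeta=\xi/\lambda$ a *profile* of the lifting. Note that $\|\zeta\|^2\le\langle\mathbf 1,\zeta\rangle\le1$. We say that $\beta$ *predicts $S$* on a lifting if
$$|\langle s-\beta,\zeta\rangle|\le1/60\quad\text{for all its profiles }\zeta.$$

**Lemma 4.2.** *Suppose that $\beta$ predicts $S$ on a lifting of $(\lambda,x,\xi)$.*

(a) *If the lifting is for $H$, then $x[S]\ge\langle s,\xi\rangle$ and $x[S]\ge(1-1/256000)\lambda$.*

(b) *If the lifting is for $L$, then $x[S]\ge13\langle s,\xi\rangle$.*

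**Proof.** Every triple in the lifting is a sum of final triples. It therefore satisfies $\langle s,\xi\rangle\ge\lambda/30$ in case (a), and $\langle s,\xi\rangle\le\lambda/15$ in case (b).

In (4), call the terms with $v\in S$ hits. Their first coordinates sum to $\sigma=\langle s,\xi\rangle$, so they contribute at least $\sigma$ to $x[S]$. This proves the first part of (a).

For the second part, we show that $x[S]\ge(1-(29/30)^i)\lambda$ at level $H_i$. This is trivial for $i=0$. Applying the induction hypothesis to the terms that are not hits gives
$$x[S]\ge\lambda-(29/30)^{i-1}(\lambda-\sigma)\ge\lambda-(29/30)^i\lambda.$$
Finally, $(29/30)^{400}\le e^{-40/3}<1/256000$.

For (b), we show that $x[S]\ge\kappa_i\sigma$ at level $L_i$, where $\kappa_0=0$ and $\kappa_i=1+\frac{14}{15}\kappa_{i-1}$. The hits satisfy $\sum_{v\in S}\langle s,\xi^v\rangle\le\sigma/15$. By induction, the other terms contribute at least $\frac{14}{15}\kappa_{i-1}\sigma$ to $x[S]$, as required. Finally, $\kappa_{400}=15(1-(14/15)^{400})>13$. □

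**Lemma 4.3.** *For every estimate $\beta$ and every $p\in\{1,\dots,k\}$ there is an explicit polyhedron $Q_{\beta,p}$ containing all $k$-tours with the following property. A lifting of $x\in Q_{\beta,p}$ determines a set $B'\subseteq V$ and $(nC)^{O(1)}$ profiles. If $S$ is violated, $\lceil\mu(S)\rceil=p$ and $\|s-\beta\|^2\le4$, then either*

(i) *some profile $\zeta$ satisfies $|\langle s-\beta,\zeta\rangle|>1/60$, or*

(ii) *$\mu(S\triangle B')\le1/3$.*

**Proof.** We define a cone $F_1$ for tours with fewer than $p$ heavy routes and a cone $F_2$ for the remaining tours. We then set
$$Q_{\beta,p}=\{x:(1,x)\in F_1+F_2\}.$$

The cone $F_1$ consists of the pairs $(\lambda,x'+x'')$ such that
$$(\lambda',x',\xi')\in H,\qquad(\lambda'',x'',\xi'')\in L,\qquad\xi'+\xi''=\lambda\mathbf 1,\qquad\lambda'\le(p-1)\lambda.\tag{5}$$
From this part of a lifting we take $B'=\{v:\xi'_v\ge\lambda/2\}$.

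To define $F_2$, let $M_v$ be the sum of the following two cones of triples $(\lambda,x,y)$ with $x,y\in\mathbb R^E_+$.

- In the first cone, $x$ reaches $v$ at level $\lambda$.
- In the second cone, $y$ reaches $v$ at level $\lambda$, and $(\lambda,x,\xi)\in H$ for some $\xi$.

Let $M$ be the threshold cone of $(M_v)$ with weights $d$ and threshold $d(V)-(p-1)C-1$. Put $B=\{u:\beta_u\ge1/40\}$. The cone $F_2$ consists of the pairs $(\lambda,\,y+\sum_{u\in B}x^u)$, with $y\ge0$, such that $\sum_{u\in B}\lambda^u=p\lambda$ and, for every $u\in B$,
$$(\lambda^u,x^u,y^u)\in M,\qquad x^u\text{ reaches }u\text{ at level }\lambda^u,\qquad y^u\le40\mu_u\,y.\tag{6}$$
The profiles of a lifting are those of all the copies of $H$ and $L$ that it contains.

**Claim 1.** *Every $k$-tour lies in $Q_{\beta,p}$.*

If the tour has at most $p-1$ heavy routes, sum the triples of its heavy routes and of its light routes separately. This satisfies (5) with $\lambda=1$.

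Otherwise choose $p$ heavy routes, and let $y$ be the sum of the routes not chosen. Let $R$ be a chosen route. Then $(1,\chi^R,y)\in M_v$ for every $v$ served by $R$ or by a route not chosen. These clients have total demand at least $d(V)-(p-1)C$, so $(1,\chi^R,y)\in M$.

Moreover, $1/20\le\langle\beta,\mathbf 1_R\rangle\le\mu(R\cap B)+1/40$, so $\mu(R\cap B)\ge1/40$. For $u\in R\cap B$ put
$$(\lambda^u,x^u,y^u)=\frac{\mu_u}{\mu(R\cap B)}\,(1,\chi^R,y).$$
Use the zero triple for those $u\in B$ that no chosen route serves. This satisfies the conditions of $F_2$ with $\lambda=1$, and proves the claim.

Now let $S$ be as in the lemma, and suppose that (i) fails. Then Lemma 4.2 applies to every copy of $H$ and $L$ in the lifting. Write $(1,x)=(\lambda_1,x_1)+(\lambda_2,x_2)$ with $(\lambda_i,x_i)\in F_i$.

**Claim 2.** $x_2[S]\ge p\lambda_2$.

For $u\in B\cap S$ we have $x^u[S]\ge\lambda^u$ by (6).

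Let $u\in B\setminus S$. Since $d(S)\ge(p-1)C+1$, Lemma 2.1(b) expresses $(\lambda^u,x^u,y^u)$ as a sum of triples $(\bar\lambda,\bar x,\bar y)$ from the two cones defining $M_v$, with $v\in S$. A triple from the first cone has $\bar\lambda-\bar x[S]\le0$. By Lemma 4.2(a), a triple from the second cone has
$$\bar\lambda-\bar x[S]\le\frac{\bar\lambda}{256000}\le\frac{\bar y[S]}{256000}.$$
Summing and using (6), we get
$$\lambda^u-x^u[S]\le\frac{y^u[S]}{256000}\le\frac{\mu_u\,y[S]}{6400}.$$
Now $\mu(B\setminus S)\le40^2\|s-\beta\|^2\le6400$. Hence $\sum_{u\in B}(\lambda^u-x^u[S])\le y[S]$, which is the claim.

Since $S$ is violated, Claim 2 gives $x_1[S]<p\lambda_1$, and in particular $\lambda_1>0$. Divide the variables in (5) by $\lambda_1$, and put $\sigma=\langle s,\xi''\rangle$. Lemma 4.2 gives
$$p>\langle s,\xi'\rangle+13\sigma=\mu(S)+12\sigma,$$
so $\sigma<1/12$. Also,
$$\langle\mathbf 1-s,\xi'\rangle\le(p-1)-(\mu(S)-\sigma)<\sigma.$$
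Consequently $\sum_v\mu_v|s_v-\xi'_v|<1/6$. Every $v\in S\triangle B'$ has $|s_v-\xi'_v|\ge1/2$, and (ii) follows. □

## 5. The algorithm

**Proof of Theorem 1.1.** Whenever a test below fails, we stop and return the inequality that it produces. This inequality is valid, because every tested polyhedron contains all $k$-tours. It has the required encoding length by Section 2.

*Step 1.* Test $x$ against $Q_*$, and compute the estimates of Lemma 4.1. For each estimate $\beta$ and each $p\in\{1,\dots,k\}$, perform Step 2 on $(\beta,p)$ at depth 0.

*Step 2.* Test $x$ against $Q_{\beta,p}$. Read $B'$ and the profiles from the lifting, and test $x$ against $Q_{B'}$. If the depth is less than 28800, then for every profile $\zeta$ and each sign, round $\beta\pm\zeta/60$ to an estimate $\beta'$ and perform Step 2 on $(\beta',p)$ at the next depth.

*Step 3.* If no test has failed, assert that $x$ satisfies (1).

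There are $k^{O(k)}$ initial calls. Each generates a tree of constant depth with $(nC)^{O(1)}$ children per node. This gives the running time.

Suppose that Step 3 is reached although some set $S$ is violated, and let $p=\lceil\mu(S)\rceil$. Some initial call $(\beta,p)$ has $\|s-\beta\|^2\le4$. At any call with this property, alternative (ii) of Lemma 4.3 is impossible, by Theorem 3.1 and the successful test against $Q_{B'}$. Hence (i) holds for some profile $\zeta$. For the appropriate sign,
$$\|s-(\beta\pm\zeta/60)\|^2<\|s-\beta\|^2-\frac{2}{3600}+\frac{1}{3600}.$$
After rounding, the squared distance has still decreased by more than $1/7200$. Following such calls to depth $28800=4\cdot7200$ makes the squared distance negative, a contradiction. □

**Proof of Theorem 1.2.** Fix an integer $z$. Consider the oracle that first checks (2) and $cx\le z$, and then applies Theorem 1.1. It either accepts $x$ or returns a violated inequality that holds for every CVRP solution of cost at most $z$. The encoding lengths of these inequalities are bounded in advance.

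Run the ellipsoid algorithm for the nonemptiness of a well-described polyhedron [9, Section 6.4] with this oracle, and stop as soon as a point is accepted. Only polynomially many calls are made.

If a point is accepted, then $z_{\rm cap}\le z$, and we say that $z$ is accepted. Otherwise, the answers are consistent both with the empty set and with the polyhedron defined by the returned inequalities. The algorithm is correct for both, so that polyhedron is empty. Then $z_{\rm opt}>z$, and we say that $z$ is rejected.

The value $-2\|c\|_1-1$ is rejected. If $2\|c\|_1$ is rejected too, the instance is infeasible. Otherwise, bisection finds an accepted $z$ for which $z-1$ is rejected. As the costs are integers, $z_{\rm cap}\le z\le z_{\rm opt}$. □

## 6. Exact identification

We now show that, under the stated hypotheses, the freedom to return other inequalities is essential to Theorem 1.1.

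**Proof of Theorem 1.3.** Deciding whether a graph $\Gamma$ on $\{1,\dots,N\}$ has a clique of size $k\ge2$ is W[1]-hard. Under the Exponential Time Hypothesis it cannot be done in time $f(k)N^{o(k)}$ [5].

For each $T\in\{1,\dots,kN\}$ we construct a solution $x$ of (2), with $k$ vehicles, that violates (1) exactly when $\Gamma$ has a $k$-clique whose labels sum to $T$. This proves the statements about testing (1). The statements about $z_{\rm cap}$ follow from the polynomial equivalence of optimization and separation [9], since optimal vertices can be recovered from the optimal values of perturbed objectives.

Let $a_{ij}=1$ if $ij$ is an edge of $\Gamma$. Let $a_{ij}=0$ otherwise, including when $i=0$ or $j=0$. Put
$$m=\binom k2,\qquad\rho=\frac1{1000kN},\qquad\varepsilon=\frac{\rho}{30k^3N},\qquad u_i=\varepsilon\Big(k^2(T-2i+1)+\frac{m-1/2}{T}\Big).$$
Take $C=1000k^2N$ and $n=(k-1)C+1+T$. The clients are $v_{r,i}$, for $1\le r\le k$ and $1\le i\le N$, together with a set $X$ of $h=n-kN\ge900k^2$ further clients. Write $v_{r,0}=v_0$. We obtain $x$ by adding the following weights.

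1. Put $1-\rho-u_i$ on the *path edge* $v_{r,i-1}v_{r,i}$, and put $\rho$ on $v_0v_{r,i}$.
2. For $r<r'$, put $\varepsilon(2k^2+a_{ij}-a_{i-1,j}-a_{i,j-1}+a_{i-1,j-1})$ on $v_{r,i}v_{r',j}$.
3. Complete the degree of each node outside $X$, as required by (2), with equal weights on its edges to $X$.
4. Complete the degrees in $X$ with equal weights on the edges inside $X$.

Each $|u_i|$ is at most $\rho/3$, and so is the total weight that item 2 places at any node. Hence the weights in item 3 are nonnegative.

With $X$ contracted, $x$ differs by less than $6kN\rho<0.01$ in total from the following vector: $k$ paths of weight 1 from $v_0$ to $X$, and a direct edge of weight $k$. So each node of $X$ has weight at most $3k/h$ to the outside, and each edge inside $X$ has weight between $1.9/h$ and $3/h$. In particular, (2) holds.

**Claim.** *If $S$ is violated, then $V\setminus S=\{v_{r,i}:1\le i\le j_r\}$ for some $j_1,\dots,j_k\ge0$ with $\sum_rj_r\le T$.*

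The right-hand side of (1) is at most $k$, and it equals $k$ exactly when $|V\setminus S|\le T$. We distinguish four cases.

First suppose that $|S\cap X|<3k$. Then $|S|\le C$, and (1) says that the edges inside $S$ have weight at most $|S|-1$. This is clear if $S$ is a single client or a subpath of one path. Otherwise $S$ contains at most $|S|-2$ path edges, and its other edges weigh at most $0.01+36k^2/h<1$.

Next suppose that both $S\cap X$ and $X\setminus S$ have at least $3k$ nodes. The edges inside $X$ already give $x(\delta(S))\ge0.95\cdot3k>2k$.

Suppose now that $X\subseteq S$. Each of the $k$ paths is cut an odd number of times, so $x(\delta(S))\ge2k-0.01$. A violation requires that $|V\setminus S|\le T$ and that each path be cut exactly once.

Finally, if $1\le|X\setminus S|<3k$, then
$$x(\delta(S))\ge x(\delta(S\cup X))+(0.95-3k/h)\,|X\setminus S|>2k.$$
This proves the claim.

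Let $S$ have the form in the claim, and put $t=\sum_rj_r$. By (2), $x[S]-k$ equals $t$ minus the weight of the edges inside $(V\setminus S)\cup\{v_0\}$. The sums telescope, and we obtain
$$x[S]-k=\varepsilon\Big(k^2\,t(T-t)+\big(m-\tfrac12\big)\frac tT-\sum_{r<r'}a_{j_rj_{r'}}\Big).$$
This is zero for $t=0$ and positive for $0<t<T$. For $t=T$ it is negative exactly when $j_1,\dots,j_k$ form a clique. □

Planar road networks are one motivation for the graphical model in [6]. There, exact identification is possible for every fleet size. The proof uses the weighted dual walks of Park and Phillips [16] together with the subadditivity of rounding.

**Proposition 6.1.** *If $G$ is planar and $x\ge0$, one can find a violated set, or decide that none exists, in time $(nC+\ell)^{O(1)}$.*

**Proof.** Send $d_v$ units from the depot to each client $v$ along a spanning tree. Let $\varphi(u,v)=-\varphi(v,u)$ be the resulting flow on the edge $uv$.

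In a plane embedding, consider a dual step that crosses $uv$ with $v$ on its left. Give it length $x_{uv}$ and value $\varphi(u,v)$. Call a closed dual walk *deficient* if its length is less than $2\lceil\text{value}/C\rceil$.

Suppose that $S$ is violated. The steps across $\delta(S)$ with $S$ on the left decompose into closed walks of at most $|E|$ steps. Their total length is $x(\delta(S))$ and their total value is $d(S)$. By subadditivity, one of these walks is deficient.

Conversely, a closed dual walk has integer winding numbers $\pi_v$, normalized by $\pi_{v_0}=0$. Put $S_i=\{v:\pi_v\ge i\}$ for $i\ge1$. The length of the walk is at least
$$\sum_{uv\in E}x_{uv}|\pi_u-\pi_v|\ge\sum_ix(\delta(S_i)).$$
Its value is $\sum_vd_v\pi_v\le\sum_id(S_i)$. If the walk is deficient, some $S_i$ is therefore violated.

It remains to compute a shortest closed walk of at most $|E|$ steps for each possible value. The values are integers of modulus at most $|E|\,d(V)$, so dynamic programming does this within the stated time. □

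For general graphs, it remains open whether the factor $k^{O(k)}$ in Theorem 1.1 can be made polynomial. No single extended formulation can achieve this. With unit demands, $C=2$ and $n=2k$, the system (1), (2) describes the perfect matching polytope, whose extended formulations have size $2^{\Omega(k)}$ [17]. A polynomial algorithm based on linear formulations would have to choose them according to the point at hand, as the algorithm of Section 5 does.
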